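# DETERMINING A VIRTUAL ECONOMIC EQUILIBRIUM IS AS HARD AS FINDING A CLUSTER POINT

Claude

*Autonomous unpublished manuscript*

**Abstract** Jofré, Rockafellar and Wets gave a penalty scheme whose cluster points are virtual equilibria of an exchange economy. We show that, for general smooth concave utilities, "cluster point" cannot be improved to "limit". Every nonempty compact connected subset of a cube is realized, up to an explicit embedding, as the set of virtual equilibria of an economy with $C^\infty$, concave, nondecreasing utilities. Consequently, no deterministic scheme based on exact derivatives and exact solutions of penalized or perturbed problems converges to virtual equilibrium prices on all such economies with five goods and four agents. With seven goods and five agents, there is a single computable economy on which no algorithm does so. When the survival sets are orthants, finding a virtual equilibrium is Weihrauch equivalent to the Bolzano–Weierstrass theorem. The construction also yields an economy whose only virtual equilibrium is Pareto dominated.

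**Keywords:** Walras exchange equilibrium, virtual equilibrium, penalization, lower bounds, Bolzano–Weierstrass theorem, Pareto optimality

## 1. INTRODUCTION

When some agents lack some goods, an exchange economy may have no classical equilibrium. Substitutes include the quasi-equilibrium of Debreu [5] and equilibria with hierarchic or nonstandard prices [6], [10]. Jofré, Rockafellar and Wets [9] proposed the *virtual* equilibrium, a quasi-equilibrium that is a limit of classical equilibria under vanishing additions to the endowments. They proved existence by solving truncated variational inequalities with an increasing penalty parameter. Every cluster point of their iterates is a virtual equilibrium, and the additions to the endowments obey an explicit estimate.

Three improvements suggest themselves. A better scheme might always converge. An error estimate might be available for the prices, at least when the virtual equilibrium is unique. And since classical equilibria are Pareto optimal, some virtual equilibrium might always be so too. We show that all three are impossible under the assumptions of [9].

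The closest earlier lower bound we know is due to Richter and Wong [14], who constructed a computable economy with no computable classical equilibrium. Such results exclude error estimates but do not exclude convergence. As explained in Section 4, in a computable economy of the kind studied here, some computable sequence always converges to a quasi-equilibrium, and a unique quasi-equilibrium is computable. We prove that both statements fail for virtual equilibria. Finding one is exactly as hard as finding a cluster point of a bounded sequence, which is strictly harder than finding a Brouwer fixed point [3], [4].

Pathological paths are known for particular methods of smooth convex optimization; see Bolte and Pauwels [2]. Here the pathology has to lie in the solution set, so that a change of method cannot avoid it. Our main step is therefore a realization theorem, in the spirit of the one by Mas-Colell [12] for classical equilibrium prices. The new difficulty is that the definition of a virtual equilibrium permits *all* small additions to the endowments. We force the resulting classical equilibria to follow one prescribed path, whichever additions are made.

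The economies we construct are degenerate, involve Giffen goods, and have utilities that are not analytic. We make no claim about generic or semialgebraic economies, or about randomized schemes.

## 2. EQUILIBRIUM MODEL

There are $l$ goods and a finite set $\mathcal A$ of agents. Agent $a$ has an endowment $e_a\in\mathbb R^l_+$, survival set $\mathbb R^l_+$ and utility $u_a$. Price vectors belong to the unit simplex $P$, although we will often rescale them.

**Ongoing Assumptions.** *Each $u_a$ is concave and continuously differentiable on $\mathbb R^l_+$ and has no maximum there. Every coordinate of $\sum_a e_a$ is positive.*

These are the assumptions of [9], specialized to orthants. The definitions of [9] then read as follows.

**Definition 1** (classical and two-tier equilibrium). *A pair $(p,x)$, with $x=(x_a)_{a\in\mathcal A}$, is a* classical equilibrium *if*

(a) *$\sum_a x_a\le\sum_a e_a$, with equality for each good of positive price,*

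(b) *each $x_a$ has $p\cdot x_a=p\cdot e_a$ and maximizes $u_a$ among the bundles costing at most $p\cdot e_a$.*

*It is a* two-tier equilibrium *(a quasi-equilibrium) if the same holds, except that agents with $p\cdot e_a=0$ need not maximize. Such agents are* barely surviving.

**Definition 2** (virtual equilibrium). *A two-tier equilibrium is* virtual *if it is the limit of classical equilibria $(p^\nu,x^\nu)$ for the same utilities and endowments $e_a^\nu\ge e_a$ with $e^\nu_a\to e_a$.*

The further requirement in [9] that some agent optimize is automatic here, since some agent has positive wealth.

For $r>0$ and a vector $b>\sum_a e_a$, the *truncated problem* is to find $\omega=(p,x,\lambda)$ in $C_r=P\times[0,b]^{\mathcal A}\times[0,r]^{\mathcal A}$ such that $-F(\omega)$ is normal to $C_r$ at $\omega$, where
$$F(p,x,\lambda)=\Big(\sum\nolimits_a(e_a-x_a);\ \big(\lambda_ap-\nabla u_a(x_a)\big)_{a};\ \big(p\cdot(e_a-x_a)\big)_a\Big).$$
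We use the following result, which is Proposition 4 and Theorem 3 of [9].

(JRW) *Every truncated problem has a solution. If $(p^\nu,x^\nu,\lambda^\nu)$ are solutions for fixed $b$ and $r^\nu\nearrow\infty$, then every cluster point of $(p^\nu,x^\nu)$ is a virtual equilibrium.*

**Theorem 1** (realization). *For each integer $d\ge0$ there are endowments for $d+3$ agents and $2d+3$ goods, and a continuous injection $E$ of $[0,1]^{d+1}$ into the pairs $(p,x)$, with the following property. For every nonempty compact connected set $K\subset[0,1]^{d+1}$ there are $C^\infty$ nondecreasing utilities, satisfying the ongoing assumptions, for which*

(a) *every $E(z)$ is a two-tier equilibrium,*

(b) *the virtual equilibria are exactly the pairs $E(z)$ with $z\in K$.*

*The coordinates $z_1,\dots,z_d$ are rational functions of the prices in $E(z)$, and $1-z_{d+1}$ is the utility of the one barely surviving agent.*

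The proof occupies the next section. Its explicit form is what yields the lower bounds in Section 4.

## 3. PATH REPRESENTATION

The goods are *money*, *staples* $0,\dots,d$, *companions* $1,\dots,d$, and one *spare good*. A bundle is written $(m,w,v,y)$, with $w=(w_0,\dots,w_d)$ and $v=(v_1,\dots,v_d)$. When money has price 1, the other prices are denoted by $q_j$, $\kappa_j$ and $f$, respectively. The agents are as follows, with $\varphi$, $V$, $G$ and $\varepsilon$ to be specified.

| Agent | Endowment | Utility |
|---|---|---|
| buyer $A_0$ | 4 of money, 1 of the spare good | $m+\varphi(m+w_0)$ |
| buyer $A_j$, $1\le j\le d$ | $5/2$ of money, 3 of companion $j$ | $m+\varphi(m+w_j)$ |
| merchant $M$ | $1+3d$ of money, 6 of each staple | $m+\sum_{j=0}^dV(w_j)+\sum_{j=1}^dV(v_j)+\varepsilon G(w,v,y)$ |
| agent $N$ | nothing | $y$ |

The buyers follow the familiar subsistence explanation of Giffen demand; cf. [7]. Agent $N$ can optimize only if the spare good has a positive price. This enriches $A_0$, who then wants less of staple 0, and additions to the endowments only worsen the resulting surplus. The term $G$ will be able to remove that surplus only near a prescribed path. The companions serve to exclude unwanted equilibria elsewhere.

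**Fixed functions.** Let $h$ be the $C^\infty$ function with $h(t)=0$ for $t\le0$ and $h''(t)=e^{-1/t}$ for $t>0$. Since $h''$ is nondecreasing,
$$0\le h'(t)\le h''(t)\le1\quad\text{for }t\le1.\tag{1}$$
The function $\sigma(t)=h(t)/(h(t)+h(1-t))$ passes smoothly from 0 to 1 on $[0,1]$.

Define $\tau$ by $\tau(2)=2$ and $\tau'(t)=\exp(-n_0[h(2-t)+h(t-3)])$. Here $n_0$ is an integer so large that $\tau$ maps $\mathbb R$ into $(7/4,13/4)$. Then $\tau(t)=t$ on $[2,3]$, and $0<\tau'<1$ elsewhere. Put
$$\theta(t)=1-\frac1{5-t}\quad(t<5),\qquad \pi=\theta\circ\tau,\qquad V(t)=\int_0^t\pi .$$
We have $\pi'<0$ and $3/10<\pi<7/10$. Because $\theta$ decreases, $\Delta=\pi-\theta$ satisfies
$$\Delta<0\text{ on }(-\infty,2),\qquad\Delta=0\text{ on }[2,3],\qquad\Delta>0\text{ on }(3,5).\tag{2}$$

The function $\tau_1(t)=\frac12[\tau(2t-\frac{17}2)+\frac{17}2]$ has values in $(5,6)$ and is the identity on $[21/4,23/4]$. Define $\varphi$ by $\varphi(0)=0$ and $\varphi'=(6-\tau_1)/(\tau_1-5)$. Then $\varphi'>0>\varphi''$, and
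$$\varphi'(6-q)=\frac q{1-q}\quad\text{for }q\in[1/4,3/4].\tag{3}$$

Finally, let $\chi(w,v)$ be the product of $\sigma(t+2)\sigma(8-t)$ over the coordinates $t$ of $(w,v)$. It equals 1 on $[-1,7]^{2d+1}$ and vanishes outside $[-2,8]^{2d+1}$.

**The path.** Let $c=(c^0,c^1,\dots)$ be any sequence in $(0,1)^{d+1}$, and set
$$\Gamma(t)=c^k+\sigma(t-k)(c^{k+1}-c^k)\quad\text{for }k\le t\le k+1.$$
This is a $C^\infty$ path, each of whose derivatives has a bound independent of $c$. Let $K(c)$ be the set of its cluster points as $t\to\infty$.

To a bundle we attach the quantities
$$s=w_0-2,\qquad z_j=w_j-2+2(v_j-3)\ \ (1\le j\le d),\qquad z_{d+1}=y.$$
For $s\le0$ put $G=0$. For $s>0$ put
$$G=\rho^3-\rho^2H(\xi),$$
where
$$\rho=\chi(w,v)e^{-1/s^2},\qquad\xi=z-\Gamma(1/s),\qquad H(\xi)=\sum_{j=1}^d\xi_j^2+h(-\xi_{d+1}).$$
When $s>0$ and all coordinates of $(w,v)$ lie in $[0,7)$, the partial derivatives are
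$$G_{w_j}=-2\rho^2\xi_j,\quad G_{v_j}=-4\rho^2\xi_j\quad(1\le j\le d),\qquad G_y=\rho^2h'(-\xi_{d+1}),\tag{4}$$
$$G_{w_0}=\frac{\rho^2}{s^3}\Big[6\rho-4H(\xi)-s\,\nabla H(\xi)\cdot\Gamma'(1/s)\Big].\tag{5}$$

**Proposition 1** (the merchant's utility). *The function $G$ is $C^\infty$ on the orthant, and all its derivatives vanish where $s\le0$. There is a rational $\varepsilon>0$, depending only on $d$, such that $u_M$ is concave and nondecreasing and*
$$|\varepsilon G_{w_j}|\le1/60,\qquad|\varepsilon G_{v_j}|\le1/60.\tag{6}$$
*In particular, the merchant's marginal utilities for staples and companions lie in $(1/4,3/4)$.*

**Proof.** For $s>0$, write $t=\Gamma_{d+1}(1/s)-y\le1$. The function $h$ and each of its derivatives are bounded on $(-\infty,1]$, and $\xi_1,\dots,\xi_d$ are bounded on the support of $\chi$. Hence $G$ and each of its derivatives have a bound of the form $L\,s^{-n}e^{-2/s^2}$, with $L$ and $n$ independent of $c$. This proves the first assertion, as well as (6) for small $\varepsilon$. Since $G_y=\rho^2h'(t)\ge0$, monotonicity follows.

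Let $\nabla'$ denote differentiation in $(w,v)$. We have
$$G_{yy}=-\rho^2h''(t),\qquad\nabla'G_y=\rho\,\big[2h'(t)\nabla'\rho+h''(t)\,\rho\nabla't\big].$$
Both $\nabla'\rho$ and $\rho\nabla't$ are bounded independently of $c$. By (1), there is thus a constant $L$, independent of $c$, with $|\nabla'G_y|\le L\rho\sqrt{h''(t)}$ and $\|\nabla'^2G\|\le L$. The Hessian form of $G$ on an increment $\alpha$ in $(w,v)$ and $\beta$ in $y$ is therefore at most
$$L|\alpha|^2+2L|\alpha|\,\rho\sqrt{h''(t)}\,|\beta|-\rho^2h''(t)\beta^2\le(L+L^2)|\alpha|^2.$$
Choose $\varepsilon$ so that also $\varepsilon(L+L^2)\le\min_{[0,8]}(-\pi')$. Then the Hessian of $u_M$ is negative semidefinite where $s>0$ and $(w,v)\in[0,8]^{2d+1}$. Elsewhere in the orthant the Hessian of $G$ vanishes. □

Fix this $\varepsilon$ and call the economy $\mathcal E(c)$. It satisfies the ongoing assumptions.

We will repeatedly use the Kuhn–Tucker conditions for the merchant. At positive wealth, a bundle that exhausts the budget is optimal if and only if $\nabla u_M\le\lambda p$ for some $\lambda\ge0$, with equality for every good that is held. When money has price 1, this forces $\lambda\ge1$, and $\lambda=1$ if money is held.

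**Proposition 2** (the buyers' demand). *Suppose money has price 1, staple $j$ has price $q\ge1/4$, and $A_j$ has wealth $4+T$ with $|T|\le1/20$. An optimal bundle for $A_j$ contains no positively priced goods other than money and staple $j$, and less than 6 of that staple. If $q\le3/4$, the optimal amount of the staple is*
$$D(q,T)=1+\frac{1-T}{1-q},$$
*and for all $t<5$,*
$$(1-q)\big[t+D(q,T)-6\big]=(5-t)\big(q-\theta(t)\big)-T.\tag{7}$$

**Proof.** The buyer's utility increases strictly in money and staple $j$ and depends on nothing else, so all wealth is spent on those two goods. If $q>3/4$, at most $5.4$ units of the staple are affordable.

If $q\le3/4$, buying $n$ units yields the utility $4+T-qn+\varphi(4+T+(1-q)n)$, which is strictly concave in $n$. At $n=D(q,T)$ the argument of $\varphi$ is $6-q$, so the derivative vanishes by (3). This amount is affordable, because $qD\le15/4-3T<4+T$. It is at most $5.2$. Both sides of (7) equal $1-T-(5-t)(1-q)$. □

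For $z\in[0,1]^{d+1}$ we now define $E(z)$. Put $w_0=2$ and $w_j=2+z_j$ for $1\le j\le d$. The prices, before normalization, are 1 for money and
$$q_j=\theta(w_j),\qquad\kappa_j=1/2,\qquad f=0.$$
The merchant holds $w$, three units of each companion, $z_{d+1}$ of the spare good, and $1+\frac32d+\sum_{j=0}^dq_j(6-w_j)$ of money. Buyer $A_j$ holds $6-w_j$ of staple $j$ and $4-q_j(6-w_j)$ of money. Agent $N$ holds $1-z_{d+1}$ of the spare good. All other holdings are zero. The mapping $E$ is continuous, injective and independent of $c$, and
$$z_j=3-\frac1{1-q_j}\quad(1\le j\le d).\tag{8}$$

**Proposition 3** (two-tier equilibria). *Every $E(z)$ is a two-tier equilibrium of $\mathcal E(c)$. Every two-tier equilibrium of $\mathcal E(c)$ agrees with some $E(z)$, except possibly in the holdings of the spare good.*

**Proof.** In $E(z)$ all markets clear and all budgets balance. The merchant has $s=0$, so $\nabla u_M$ equals the price vector. The buyers have wealth 4 and optimize by (7). Agent $N$ is barely surviving. This proves the first claim.

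Now take any two-tier equilibrium. Some agent has positive wealth, and it is not $N$. That agent optimizes and always wants more money, so money has a positive price, which we scale to 1. All agents but $N$ then have positive wealth and optimize. Because the merchant optimizes, staples and companions have positive prices. Agent $N$ holds no positively priced good.

Let $(m,w,v,y)$ be the merchant's bundle. Nobody else buys companions, so $v_j=3$ and hence $\kappa_j<3/4$. If $f$ were positive, nobody else would buy the spare good either, and we would have $y=1$. But then $G_y=0$, contrary to the Kuhn–Tucker conditions. Thus $f=0$. Since $w_j\le6$, the merchant's budget gives $m\ge1+3d-\frac94d>0$, so $\lambda=1$. It follows that $G_y=0$, $q_j>1/4$ and $\kappa_j=\frac12+\varepsilon G_{v_j}$.

Buyer $A_j$ therefore has wealth $4+T_j$, where $T_0=0$ and $T_j=3\varepsilon G_{v_j}$ for $j\ge1$. By (6), Proposition 2 applies. The buyer takes less than 6, so $w_j>0$ and $q_j=\pi(w_j)+\varepsilon G_{w_j}<3/4$. Market clearing gives $w_j=6-D(q_j,T_j)<5$, and (7) becomes
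$$(5-w_j)\big[\Delta(w_j)+\varepsilon G_{w_j}\big]=T_j\qquad(0\le j\le d).\tag{9}$$

Suppose $s>0$. For $j\ge1$, substitution of (4) in (9) yields
$$(5-w_j)\Delta(w_j)+2\varepsilon\rho^2(1+w_j)\,\xi_j=0,\qquad\xi_j=w_j-2-\Gamma_j(1/s).$$
If $\xi_j>0$, then $w_j>2$ and the left side is positive by (2). If $\xi_j<0$, then $w_j<3$ and it is negative. Hence $\xi_j=0$. Moreover, $G_y=0$ implies $\xi_{d+1}\ge0$. Thus $H(\xi)=0$ and $\nabla H(\xi)=0$, and (5) gives $G_{w_0}>0$. Since $\Delta(w_0)\ge0$, this contradicts (9) for $j=0$.

So $s\le0$, and $\nabla G=0$. Now (9) says that $\Delta(w_j)=0$ for all $j$. Hence $w_0=2$ and every $w_j$ lies in $[2,3]$. The prices and the remaining holdings are then as claimed. □

**Proposition 4** (virtual equilibria). *The virtual equilibria of $\mathcal E(c)$ are exactly the pairs $E(z)$ with $z\in K(c)$.*

**Proof.** *Necessity.* Let classical equilibria for endowments $e^\nu\ge e$, $e^\nu\to e$, converge to a two-tier equilibrium. We take $\nu$ large and omit it from the notation. By Proposition 3, money can be given price 1, staples and companions have positive prices, $q_0\to2/3$ and $f\to0$. The merchant's bundle has $m>0$, $w_0\to2$ and $v_j\to3$, and the coordinates of $(w,v)$ are below 7.

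Because $N$ optimizes, $f>0$, and $N$ holds only the spare good. Because endowments have not decreased, $A_0$ has wealth $4+T$ with $T\ge f>0$, and $T\to0$. Staple 0 is held only by $A_0$ and $M$, its price is positive, and its supply is at least 6. Hence $w_0+D(q_0,T)\ge6$, and (7) gives $q_0>\theta(w_0)$. On the other hand, $q_0=\pi(w_0)+\varepsilon G_{w_0}$ and $\pi(w_0)\le\theta(w_0)$. Therefore
$$G_{w_0}>0.$$
This forces $s>0$ and, by (5),
$$4H(\xi)<6\rho+s\,|\nabla H(\xi)|\,|\Gamma'(1/s)|.$$
The right side tends to 0, since $s\to0$ while $\xi$ and $\Gamma'$ are bounded. So $H(\xi)\to0$.

We also have $\xi_{d+1}<0$. This is clear if $y=0$. If $y>0$, it follows from $\varepsilon G_y=f>0$ and (4). As $h$ increases strictly on $[0,\infty)$, we conclude that $\xi=z-\Gamma(1/s)\to0$. The limit $\bar z$ of the merchant's vectors $z$ thus belongs to $K(c)$. The buyers hold none of the spare good, and its market clears exactly, so the holding of $N$ tends to $1-\bar z_{d+1}$. By Proposition 3, the limiting equilibrium is $E(\bar z)$.

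*Sufficiency.* Fix $s\in(0,1)$ and write $\gamma=\Gamma(1/s)$. For $0<\delta<\min\{s,\gamma_{d+1}\}$, assign to the merchant
$$w_0=2+s,\qquad w_j=2+\gamma_j,\quad v_j=3\quad(1\le j\le d),\qquad y=\gamma_{d+1}-\delta.$$
Take as prices the gradient of $u_M$ there, which does not depend on $m$. By (4), we have $q_j=\theta(w_j)$ and $\kappa_j=1/2$ for $j\ge1$, while $f=\varepsilon\rho^2h'(\delta)>0$. As $\delta\searrow0$, we get $f\to0$ and, by (5), $q_0\to\theta(w_0)+6\varepsilon\rho^3/s^3$. We can therefore fix $\delta$ with
$$f<\min\big\{1/20,\ (5-w_0)(q_0-\theta(w_0))\big\}.$$
By (7), the number $g=w_0+D(q_0,f)-6$ is then positive.

Add $g$ units of staple 0 to the endowment of $M$, and $f(1-y)$ units of money to that of $N$. At the stated prices, $N$ demands $1-y$ of the spare good and $A_0$ demands $D(q_0,f)$ of staple 0. Each other buyer has wealth 4 and demands $6-w_j$ of its staple. The merchant's budget leaves the money holding
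$$m=1+\tfrac32d+q_0(6+g-w_0)+\sum_{j=1}^dq_j(6-w_j)-fy>0,$$
and the merchant's bundle is optimal with $\lambda=1$. All markets other than money clear by construction. The money market clears because all budgets balance. We have thus obtained a classical equilibrium.

Given $\bar z\in K(c)$, let $s\searrow0$ along a sequence with $\Gamma(1/s)\to\bar z$. Then $\delta\to0$, $f\to0$, $q_0\to2/3$ and $g\to2+D(2/3,0)-6=0$. The additions to the endowments vanish, and the classical equilibria converge to $E(\bar z)$. □

**Proof of Theorem 1.** It remains only to find $c$ with $K(c)=K$. Since $K$ is compact and connected, for each $n$ there is a finite sequence in $K$ that starts at any prescribed point of $K$, has steps shorter than $1/n$, and comes within $1/n$ of every point of $K$. Concatenate such sequences for $n=1,2,\dots$, each starting where the previous one ends. Then move the $k$th point into the open cube by less than $1/(k+1)$. The resulting sequence $c$ has cluster set $K$ and steps tending to 0, so $K(c)=K$. □

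## 4. ITERATIVE SCHEMES

We first consider methods that have unlimited computing power and are handed exact solutions of their subproblems.

**Definition 3** (scheme). *A* scheme *is a deterministic rule that knows the endowments and produces an infinite sequence of price vectors $p^\nu$. Before each output it makes finitely many requests, chosen in the light of earlier answers. It may request*

(Q1) *the value and all partial derivatives of a utility at a point,*

(Q2) *a solution of a truncated problem, with $r$, $b$ and endowments of its choice,*

(Q3) *a classical equilibrium for strictly positive endowments of its choice.*

*The answers are exact. If several answers are correct, any of them may be returned.*

Answers to (Q2) and (Q3) exist by (JRW). The definition covers the method of [9] with any adaptive choice of penalties and any averaging, extrapolation or selection among the iterates already obtained. The next proof is an adversary argument in the manner of Nemirovski and Yudin [13].

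**Theorem 2** (no convergence and no rate). *Let $d=1$, so that the economies $\mathcal E(c)$ have five goods and four agents. For every scheme the following hold.*

(a) *There are an economy $\mathcal E(c)$ and correct answers for which $p^\nu$ does not converge to the price vector of a virtual equilibrium.*

(b) *For every sequence $\delta_\nu\searrow0$, there are an economy $\mathcal E(c)$ with a unique virtual equilibrium $(\bar p,\bar x)$ and correct answers for which $|p^\nu-\bar p|>\delta_\nu$ infinitely often.*

**Proof.** Whether an answer is correct depends only on the values and derivatives of the utilities at finitely many bundles. For (Q3) this uses concavity. If two sequences share the terms $c^0,\dots,c^n$, the corresponding utilities have the same values and derivatives wherever $s>1/n$ or $s\le0$. Hence any finite list of correct answers remains correct as long as a sufficiently long initial segment of $c$ is kept.

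We run the scheme in stages, always answering for a current sequence $c$ that is eventually constant. At the end of a stage we freeze an initial segment, longer than the preceding one, that keeps all answers so far correct. We then replace the remaining terms by a new constant $(t,1/2)$, with $0<t<1$. Call this *switching to $t$*. The current economy then has the unique virtual equilibrium $E(t,1/2)$. Its price vector $p(t)$ is a continuous, injective function of $t$, by (8). If there are infinitely many stages, the frozen segments define a final sequence for which all the answers are correct.

For (a), let $\eta=|p(1/4)-p(3/4)|/3$ and switch alternately to $t=1/4$ and $t=3/4$. End a stage when a new output is within $\eta$ of the current $p(t)$. If some stage never ends, the current economy proves the claim. Otherwise the outputs for the final economy do not converge.

For (b), start with $J=[1/4,3/4]$ and $t=1/2$. In each stage, choose two disjoint nondegenerate closed subintervals of $J$, each at most half as long as $J$. Their images under $p(\cdot)$ are at some distance $\eta>0$. Run the scheme until it gives a new output $p^\nu$ with $\delta_\nu<\eta/2$. One of the two images is farther than $\delta_\nu$ from $p^\nu$. Make its interval the new $J$, and switch to a point of it. The final sequence converges to $(\bar t,1/2)$, where $\bar t$ is the common point of the intervals. The final economy thus has a unique virtual equilibrium, and each stage contributes an index with $|p^\nu-p(\bar t)|>\delta_\nu$. □

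In Theorem 2 the economy depends on the scheme. For algorithms, meaning Turing machines, one economy will defeat them all.

A point is *given* by rational approximations to every prescribed accuracy. An economy is *given* by its endowments, in that sense, together with rational polynomials that approximate the utilities and their first partial derivatives to every prescribed accuracy on every box $[0,n]^l$. A point or an economy is *computable* if an algorithm can supply these data.

For a rational sequence $c$, the data of $\mathcal E(c)$ can be computed from $c$. Indeed, the fixed functions are explicit, $G$ and $\nabla G$ are uniformly small near $s=0$, and the second derivatives have bounds independent of $c$.

**Theorem 3** (exact computational difficulty). *For economies with survival sets $\mathbb R^l_+$ that satisfy the ongoing assumptions, the following hold.*

(a) *There is an algorithm that, given an economy, produces a bounded sequence of rational vectors all of whose cluster points are virtual equilibria.*

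(b) *There is an algorithm that turns any rational sequence in $[0,1]$ into an economy $\mathcal E(c)$ with seven goods and five agents. A second algorithm turns any virtual equilibrium of that economy into a cluster point of the sequence.*

(c) *There is a computable economy $\mathcal E(c)$ with seven goods and five agents in which no computable sequence of rational vectors converges to the price vector of a virtual equilibrium.*

Parts (a) and (b) say that finding a virtual equilibrium is Weihrauch equivalent to the Bolzano–Weierstrass theorem, whose versions for $[0,1]$ and for $\mathbb R^n$ are equivalent [3].

Part (a) needs more than (JRW), because an algorithm cannot in general locate exact solutions of the truncated problems. The following adaptation of the low basis argument of Jockusch and Soare [8] closes that gap.

**Proposition 5** (doing without exact solutions). *Let $S_1,S_2,\dots$ be nonempty compact subsets of a rational box $Q$. Suppose each $S_k$ is given as the intersection of a decreasing sequence of sets $S^t_k\subset Q$, $t=1,2,\dots$, that are finite unions of closed rational boxes. Then one can compute a rational sequence $\omega^t\in Q$, each of whose cluster points is a limit of points of $S_{k_\nu}$ for some $k_\nu\nearrow\infty$.*

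**Proof.** Enumerate all pairs $(U_i,n_i)$ consisting of an open rational box and a positive integer. Consider the following ideal procedure. Start with $R_k=S_k$ for all $k$, and treat $i=1,2,\dots$ in turn. If $R_k\setminus U_i\ne\emptyset$ for every $k\ge n_i$, *accept* $i$ and remove $U_i$ from those sets $R_k$. Otherwise *reject* $i$. The sets remain nonempty.

At time $t$, run this procedure with $S_k^t$ in place of $S_k$, using only $i,k\le t$. This is a finite computation with closed rational boxes, possibly degenerate. Output a rational point $\omega^t$ of the resulting set $R_t$.

For each $i$, the decision at time $t$ agrees with the ideal one for all large $t$. To see this by induction, suppose the earlier decisions already agree, and let $O_k$ be the open set that they remove from the $k$th set. If $i$ is ideally accepted, it is accepted at time $t$ because $S_k^t\supset S_k$. If $i$ is ideally rejected, then $S_k\subset O_k\cup U_i$ for some $k\ge n_i$. By compactness the same inclusion holds for $S^t_k$ when $t$ is large, and $i$ is then rejected.

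Let $\bar\omega$ be a cluster point of the outputs, and take any $i$ with $\bar\omega\in U_i$. If $i$ were ideally accepted, we would have $\omega^t\notin U_i$ for all large $t$. So $i$ is ideally rejected, and $\emptyset\ne S_k\setminus O_k\subset U_i$ for some $k\ge n_i$. Since $U_i$ can be arbitrarily small and $n_i$ arbitrarily large, the claim follows. □

**Proof of Theorem 3.** (a) Compute a rational $b>\sum_ae_a$. Let $S_k$ consist of the vectors $(p,x,\lambda/k)$ such that $(p,x,\lambda)$ solves the truncated problem with $r=k$. These sets are nonempty by (JRW) and lie in one rational box. The solutions are the zeros of the continuous residual $|\omega-\Pi_{C_k}(\omega-F(\omega))|$, where $\Pi$ denotes projection. The data allow this residual to be approximated uniformly, with a modulus of continuity. We obtain sets $S_k^t$ by discarding, on successively finer grids and with increasing accuracy, the boxes on which it is certified to be positive. Apply Proposition 5 and keep the $(p,x)$ components of the outputs. By boundedness and (JRW), all their cluster points are virtual equilibria.

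(b) We use a path version of the three-dimensional construction by which Brattka, Le Roux, Miller and Pauly [4] turn a closed set into a connected one. After an affine rescaling, the given sequence $\alpha_k$ lies in $[1/4,3/4]$. Take $d=2$ and let $c$ consist of the consecutive blocks
$$(\alpha_k,\alpha_k,\tfrac14),\quad(\alpha_k,\alpha_{k+1},\tfrac14),\quad(\alpha_k,\alpha_{k+1},\tfrac34),\quad(\alpha_{k+1},\alpha_{k+1},\tfrac34),\qquad k=0,1,\dots$$
For $t\in[4k,4k+4]$, the coordinate $\Gamma_1(t)$ belongs to $\{\alpha_k,\alpha_{k+1}\}$ whenever $\Gamma_3(t)<3/4$. The same is true of $\Gamma_2(t)$ whenever $\Gamma_3(t)>1/4$. Consequently, for $z\in K(c)$, the number $z_1$ is a cluster point of $(\alpha_k)$ if $z_3<3/4$, and $z_2$ is one if $z_3>1/4$.

By Proposition 4, a given virtual equilibrium is $E(z)$ with $z\in K(c)$. We compute $z$ from (8) and the merchant's holding of the spare good. An approximation of $z_3$ within $1/8$ certifies one of the two inequalities, and we output the corresponding coordinate, with the rescaling undone.

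(c) Le Roux and Ziegler [11, Theorem 3.6] constructed a computable rational sequence in $[0,1]$ none of whose cluster points is the limit of a computable rational sequence. Apply the construction in (b) to it. If a computable rational sequence converged to the prices of a virtual equilibrium $E(z)$, then by (8) both $z_1$ and $z_2$ would be limits of computable rational sequences. One of them is a cluster point of the rescaled sequence, which is a contradiction. □

Nothing like (c) can happen for two-tier equilibria. With $W_a=p\cdot e_a$ and $g_a=\nabla u_a(x_a)$, the Kuhn–Tucker conditions describe them by $p\in P$, $x\ge0$, $\sum_ax_a\le\sum_ae_a$ and
$$p\cdot x_a=W_a,\qquad W_a\,g_a\cdot x_a\ge0,\qquad W_a\big[W_ag_a-(g_a\cdot x_a)p\big]\le0.$$
In a computable economy, the complement of this nonempty set is therefore the union of a computable sequence of open rational balls. Every nonempty closed set of that kind contains the limit of a computable rational sequence, and its isolated points are computable [11, Proposition 3.2 and Fact 2.5]. The same conclusions apply to classical equilibria when all endowments are strictly positive. The additional difficulty in Theorem 3 thus comes from the approximation property in Definition 2.

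## 5. EXAMPLES

Two instances of the construction show what can go wrong when the virtual equilibrium is unique, so that the scheme of [9] does converge.

**Example 1** (a unique virtual equilibrium that is not computable). *There is a computable economy $\mathcal E(c)$ with five goods and four agents whose only virtual equilibrium has a noncomputable price vector. No algorithm can approximate these prices with certified errors tending to zero.*

**Detail.** By Specker [15], there is an increasing computable rational sequence $\alpha_k$ in $(1/4,3/4)$ whose limit $\alpha$ is not computable. Take $d=1$ and $c^k=(\alpha_k,1/2)$. The only virtual equilibrium is $E(\alpha,1/2)$, and (8) computes $\alpha$ from its prices. □

It has long been known that a limit of Pareto optimal points need not be Pareto optimal [1]. In the next example the failure occurs for *every* approximation allowed by Definition 2.

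**Example 2** (a unique virtual equilibrium that is Pareto dominated). *Take $d=0$ and $c^k=1-1/(k+2)$. There are three goods and three agents, and the only virtual equilibrium is*
$$\bar p=(\tfrac35,\tfrac25,0),\qquad\bar x_{A_0}=(\tfrac43,4,0),\qquad\bar x_M=(\tfrac{11}3,2,1),\qquad\bar x_N=(0,0,0).$$
*It is Pareto dominated by a two-tier equilibrium with the same prices.*

**Detail.** Here $K(c)=\{1\}$, and the displayed pair is $E(1)$. The merchant has $s=0$, so $u_M$ does not change with the holding of the spare good. Passing to $E(0)$ transfers that good to $N$. This raises the utility of $N$ from 0 to 1 and leaves the other utilities as they were. □

Some such partial indifference is needed. If every utility is either linear or strictly concave, then every virtual equilibrium is Pareto optimal. Indeed, suppose that a feasible allocation $x'$ dominates $\bar x=\lim x^\nu$, and put $\hat x^\nu=x^\nu+(x'-\bar x)/2$. Any nonnegativity or supply constraint that this shift tightens is strict at $(\bar x+x')/2$, so $\hat x^\nu$ is feasible for $e^\nu$ when $\nu$ is large. Agents with linear utility lose nothing, and they gain if they gain at $x'$. Agents with strictly concave utility either keep their bundles or, for large $\nu$, gain. Hence $\hat x^\nu$ dominates the classical equilibrium allocation $x^\nu$, contrary to the first welfare theorem.
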